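# Self-locked policies: robust failure of policy iteration in optimal control problems with three or more inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration (PI) for continuous-time input-affine systems generates admissible policies with decreasing value functions. We show that their limit can be suboptimal, robustly, even for linear quadratic problems. We consider smooth problems with a nondegenerate state cost and a smooth, radially unbounded optimal value function. Suppose that there are at least three inputs, independent at the origin. Then every such problem has a nonempty $C^1$-open set of smooth, globally stabilizing initial policies from which exact PI stays a fixed amount above the optimal cost on an open set of states. If the system is also fully actuated, the gap can be made arbitrarily large at every state outside an arbitrarily small ball. For the linear quadratic problems in these classes, the initial policy can be polynomial. The same conclusions hold for damped PI and for every continuous deformation of the policy that does not raise its cost. The proof constructs a policy whose expensive trajectories are linked with themselves and therefore cannot be removed gradually.

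## 1. Introduction

Optimal feedback for a nonlinear system is determined by the Hamilton–Jacobi–Bellman (HJB) equation, which can rarely be solved directly. The successive approximation method, or policy iteration (PI), replaces it with a sequence of linear equations [1–4]. Each step evaluates the current admissible policy and then minimizes the Hamiltonian. For the linear quadratic regulator (LQR) with a linear initial policy, this is Kleinman's iteration, which converges from every stabilizing gain [5].

The value functions decrease, so they have a pointwise limit. The classical papers identify this limit with the optimal value function. Lee, Park and Choi [6] repaired the admissibility argument by using invariant sublevel sets. They also observed that the classical convergence proofs presuppose regularity of the limit [6, Remark 3]. Their own theorem assumes a $C^1$ limit and a continuous PI operator. This leaves a basic question: for a well-behaved problem, must improvement through a common Lyapunov function, as in [6], lead to the optimum?

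The convergence theorem of Jiang and Jiang [7, Theorem 2.3] is also conditional on the limit. Ehring, Azmi and Haasdonk [8] construct invariant domains, prove smoothness of the iterates, and study their convergence. Uniform convergence from every admissible policy is stated in [9, Theorem 4.4]. Convergence is known for semi-discrete and viscous equations [10, 11]. On the geometric side, every policy of a finite Markov decision process can be joined to an optimal one by a monotone path [12]. The globally asymptotically stable vector fields on $\mathbb R^n$ form a path-connected space for $n\ne4,5$ [13]. Suboptimal local minima are known for discrete-time LQR within a particular parametrized class of nonlinear policies [14].

This paper answers the question negatively, with exact evaluation and no parametrization. We assume smooth data, a nondegenerate state cost, and a smooth, radially unbounded optimal value function.

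- For **every** such problem that is fully actuated and has at least three states, PI can remain suboptimal by any prescribed amount at all states outside any prescribed ball about the origin (Theorem 1).
- For **every** such problem with at least three inputs, independent at the origin, PI can remain suboptimal on an open set. The initial policy can be uniformly as close to the optimal one as desired (Theorem 2).
- Both failures occur for open sets of initial policies. For LQR these sets contain polynomials (Theorem 3).

Thus the condition on the limit in [7] cannot simply be dropped, and an unconditional statement such as that in [9] cannot hold. Analyticity of the data and of the initial policy does not restore global convergence, and neither does a generic choice of that policy. Systems with one or two inputs are not covered.

The mechanism is as follows. Trajectories passing on opposite sides of a very expensive trajectory are separated by a sheet of trajectories that make a long detour. We corrugate part of this sheet. Trajectories crossing that part become very expensive, and we route their earlier portions to form the obstacle that caused the detour. The obstacle then sustains the sheet, and the sheet sustains the obstacle. The tools are classical: modification of a flow inside a flow box [15], corrugation to increase length [16], and mountain-pass levels [17], together with degree theory.

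## 2. Notations and terminology

We write $|\cdot|$ for the Euclidean norm and $|u|_R^2=u^TRu$. The closed ball of radius $\varepsilon$ about the origin is $\mathbb B(\varepsilon)$, and $e_m$ is the last basis vector of $\mathbb R^m$. Smooth means $C^\infty$. For $D\subseteq\mathbb R^m$ and $\vartheta>0$, put
$$D^\vartheta=D\times\{\chi\in\mathbb R^{n-m}:|\chi|\le\vartheta\}.$$
When $n=m$, this is just $D$.

**Terminology.** A *wall* in an open set $\mathcal Y\subseteq\mathbb R^m$ is the image of a cylinder $[-1,1]\times(\text{closed }(m-1)\text{-disc})$ under a smooth embedding into $\mathcal Y$ of a slightly larger open cylinder. Its *faces* are the images of the two end discs.

We use the disc theorem [18, Chapter 8, Theorem 3.1]: two orientation-preserving embeddings of the closed $m$-ball into a connected oriented $m$-manifold without boundary are related by a compactly supported diffeotopy. An open cylinder is diffeomorphic to $\mathbb R^m$, and its orientation can be reversed by reflecting the disc. Hence, if $\mathcal Y$ is connected, any wall can be carried onto any other, faces onto faces, by such a diffeotopy.

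## 3. Preliminaries: admissible policies, improving sequences and traps

Consider the system and cost
$$\dot x=f(x)+g(x)u,\qquad \int_0^\infty r(x,u)\,dt,\qquad r(x,u)=Q(x)+|u|_R^2,$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $R=R^T>0$. The Hamiltonian is $H(x,u,p)=r(x,u)+p^T(f(x)+g(x)u)$. The following assumption holds throughout.

**Assumption 1.** The functions $f,g,Q$ are smooth, $f(0)=0$, $Q$ is positive definite, and $\nabla^2Q(0)>0$. The HJB equation $\min_uH(x,u,\nabla V^*)=0$ has a smooth, positive definite, radially unbounded solution $V^*$.

Every stabilizable LQR problem with a positive definite state weight satisfies this assumption. We write $\mu^*=-\frac12R^{-1}g^T\nabla V^*$. The trajectories of a policy $\mu$ are denoted by $\phi(t;x,\mu)$ and its value function by $V^\mu$.

**Definition 1 (Admissible and regular policies).** A locally Lipschitz policy $\mu$ with $\mu(0)=0$ is *admissible* if it makes the origin globally asymptotically stable and $V^\mu$ is finite and continuous. It is *regular* if it is smooth, makes the origin globally asymptotically stable, and has a Hurwitz closed-loop linearization.

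For smooth data, a regular policy has a smooth value function [8, Theorem 2.4], so it is admissible.

Since $H(x,u,\nabla V^*)=|u-\mu^*(x)|_R^2$, the *excess cost* of an admissible policy is
$$E^\mu(x):=V^\mu(x)-V^*(x)=\int_0^\infty|\mu-\mu^*|_R^2\big(\phi(t;x,\mu)\big)\,dt.\tag{1}$$
It is nonnegative and does not increase along the trajectories of $\mu$.

PI, with optional damping, is the recursion
$$\mu_{i+1}=(1-\alpha_i)\mu_i-\tfrac12\alpha_iR^{-1}g^T\nabla V^{\mu_i},\qquad 0<\alpha_i\le1.\tag{2}$$
Exact PI is the case $\alpha_i=1$. We need only the following property of (2), which also underlies [6] and the relaxed iteration in [7].

**Definition 2 (Improving sequence).** A sequence of admissible policies $\{\mu_i\}$ is *improving* if, for each $i$, some positive definite, radially unbounded $W_i\in C^1$ satisfies
$$H(x,\mu_i,\nabla W_i)\le0,\qquad H(x,\mu_{i+1},\nabla W_i)\le0,\qquad W_i\le V^{\mu_0}.\tag{3}$$

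A *policy path* is a family of admissible policies $\nu_\tau$, $0\le\tau\le1$, such that $V^{\nu_\tau}(x)$ is continuous in $(\tau,x)$.

**Lemma 1.**

1. *In an improving sequence, $\mu_0$ is joined to each $\mu_i$ by a policy path with $V^{\nu_\tau}\le V^{\mu_0}$.*
2. *If $\mu_0$ is regular, then (2) defines an improving sequence of regular policies.*

*Proof.* Put $\nu_\tau=(1-\tau)\mu_i+\tau\mu_{i+1}$. Convexity of $H$ in $u$ gives $\dot W_i\le-r$ along the trajectories of $\nu_\tau$. Thus $\nu_\tau$ is globally stabilizing, $V^{\nu_\tau}\le W_i$, and
$$0\le V^{\nu_\tau}(x)-\int_0^Tr\,dt\le W_i(\phi(T;x,\nu_\tau)).$$
The right side is continuous in $(\tau,x)$ and decreases to zero as $T\to\infty$. By Dini's theorem it does so locally uniformly. Hence $V^{\nu_\tau}(x)$ is jointly continuous. Concatenating these segments proves the first statement.

For the second, let $\mu_i$ be regular and take $W_i=V^{\mu_i}\ge V^*$. The first two inequalities in (3) follow from policy evaluation, minimization and convexity. As above, $\mu_{i+1}$ is globally stabilizing and $V^{\mu_{i+1}}\le V^{\mu_i}$. Let $A$ be its closed-loop linearization and $P=\nabla^2W_i(0)\ge0$. The quadratic terms of $\dot W_i\le-Q$ give $A^TP+PA<0$. Hence $P>0$ and $A$ is Hurwitz. Induction completes the proof. ∎

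**Definition 3 (Trap).** Let $d>0$ and $O\subseteq\mathbb R^n$. A regular policy $\bar\mu$ is a *$d$-trap for $O$* if there is a compact set $\mathcal K$ such that every policy path with
$$V^{\nu_0}\ge V^{\bar\mu}-d,\qquad V^{\nu_\tau}\le V^{\bar\mu}+d\quad(0\le\tau\le1)\qquad\text{on }\mathcal K\tag{4}$$
satisfies $V^{\nu_1}\ge V^*+d$ on $O$.

A learner starting near a trap therefore cannot approach the optimum along a policy path, even if it may exceed $V^{\bar\mu}$ by $d$.

## 4. Self-locked vector fields: construction and a gap property

In this section $m\ge3$, and the reference field $X_0$ is one of the following:

- *radial case:* $X_0(y)=-y$ on $\mathcal Y=\mathbb R^m\setminus\{0\}$;
- *parallel case:* $X_0(y)=-e_m$ on $\mathcal Y=\mathbb R^m$.

In both cases $\mathcal Y=\Sigma\times\mathbb R$, where $\Sigma$ is $S^{m-1}$ or $\mathbb R^{m-1}$. The last factor is the height $\log|y|$ or $y_m$, which $X_0$ lowers at unit rate. We regard $\mathbb R^{m-1}$ as an open subset of $\Sigma$.

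### 4.1. Construction

The construction depends on a wall in $\mathcal Y$, a length $L\ge2$ and a frequency $k$, chosen in this order.

**Step 1: Coordinates.** Let $\mathbb S=S^{m-3}$ if $m>3$, and $\mathbb S=\{1\}$ if $m=3$. The map
$$\Phi_0(\eta,s,z,\omega)=\big((\eta,e^s\omega),\;z+\eta^2+s^2\big)\in\Sigma\times\mathbb R$$
is an open embedding of $\mathbb R^3\times\mathbb S$ that carries $-\partial_z$ to $X_0$.

The image of $\{|\eta|\le1,\ |s|\le1,\ 1\le z\le3\}$ contains a wall with faces in $\eta=\pm1$, namely the product of $[-1,1]$ with a small disc in the other variables. Let $\Psi_\tau$ be a compactly supported diffeotopy of $\mathcal Y$ carrying this wall onto the given one.

From now on, $(\eta,s,z,\omega)$ are the coordinates defined by $\Psi_1\circ\Phi_0$, and $\xi=(s,z)$. Conditions on these coordinates describe subsets of the chart, with unmentioned coordinates free. The field $X_\Psi=(\Psi_1)_*X_0$ equals $-\partial_z$ in the chart. The term $\eta^2+s^2$ makes the embedding proper on each set $\{z\ge c\}$. Thus
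$$\{z\ge c\}\text{ is closed in }\mathbb R^m,\text{ and the coordinates are bounded on its compact subsets.}\tag{5}$$

Let $p=(0,2)$ and define
$$K_0=\{|\eta|\le1,\ |s|\le1,\ -1\le z\le3\},\qquad N=K_0\cap\{z\ge1\},$$
$$N'=\{|\eta|<1,\ |\xi-p|<\tfrac12\},\qquad \Gamma=\{|\eta|<\tfrac18,\ \xi=p\}.$$
The given wall lies in $N$, with one face in $\eta=-1$ and the other in $\eta=1$.

**Step 2: A planar hook.** In the $\xi$-plane, put
$$\Pi=[-L-2,1]\times[-1,3],\qquad I=\{1\}\times(-1,1),$$
$$\mathcal F=(\partial\Pi\setminus I)\cup([-L,L]\times\{1\}).$$
Choose a smooth embedded curve $\gamma\subset\{z\ge0\}\setminus\mathcal F$ that does the following, in order:

1. It descends the line $s=L+1$ from $z=+\infty$ to $z=\frac12$.
2. It turns and runs leftward along the whole segment $[-L,L]\times\{0\}$.
3. It makes a U-turn within $-L-1\le s\le-L$.
4. It runs along $[-L,0]\times\{2\}$ and ends at $p$.

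Take a smooth vector field with compact support in $\{z>-\frac12\}$, tangent to a slight prolongation of $\gamma$, whose flow $\Lambda_\tau$ satisfies $\Lambda_1(L+1,2)=p$. Set $Y=(\Lambda_1)_*(-\partial_z)$. Then $\gamma$ is the backward $Y$-orbit of $p$. The function $\zeta=z\circ\Lambda_1^{-1}$ decreases at unit rate along $Y$, and $\zeta-z$ is bounded. Let $\mathcal G\subset\{z\ge-\frac12\}$ be a compact set containing the support of $\Lambda_\tau$ and $[-1,1]\times[1,3]$.

The compact set $\Lambda_1^{-1}(\mathcal F)$ misses the closed vertical ray above $\Lambda_1^{-1}(p)$. So there is a disc $\Delta=\{|\xi-p|\le r_0\}$, with $0<r_0<\frac12$, such that
$$\text{no forward }Y\text{-orbit starting in }\mathcal F\text{ meets }\Delta.\tag{6}$$

**Step 3: Corrugation.** Choose smooth $[0,1]$-valued functions $\kappa$ and $\theta$ as follows. The function $\kappa$ is supported in $(0,r_0)$ and equals $1$ on $[r_0/3,2r_0/3]$. The function $\theta$ is supported in $(-1,1)$, equals $1$ on $[-\frac18,\frac18]$, and satisfies $|\theta'|\le2$. Define a new coordinate $w$ by
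$$\eta=w+\theta(w)h(\xi),\qquad h(\xi)=\tfrac14\,\kappa(|\xi-p|)\sin(k|\xi-p|).\tag{7}$$
Then $\frac12\le\partial\eta/\partial w\le\frac32$, and $w=\eta$ outside $\{|\eta|<1,\ \xi\in\Delta\}$.

**Step 4: The vector field.** Let $b(w)$ be smooth, odd and nondecreasing, with $b=1$ for $w\ge\frac18$. Let $\psi(w,\xi)\in[0,1]$ be smooth and independent of $k$, equal to $1$ on $[-1,1]\times\mathcal G$, with compact support in $\{|w|<2,\ z>-1\}$. In the coordinates $(w,\xi,\omega)$, set
$$X=\psi b\,\partial_w+\psi(1-b^2)\,Y-(1-\psi)\,\partial_z.\tag{8}$$
This equals $X_\Psi$ outside a compact subset of the chart, and we extend it by $X_\Psi$. Finally, define the compact sets
$$D_0=K_0\cap\big(\{|w|\ge\tfrac18\}\cup\{z=-1\}\big),$$
$$D_1=\{|\eta|\le L,\ \xi\in\mathcal F\}\cup\{|\eta|=1,\ \xi\in\Pi\}.$$

**Lemma 2.**

1. *There is a smooth family $X_\tau$ from $X_0$ to $X_1=X$ such that every forward orbit of every $X_\tau$ eventually coincides with an orbit of $X_0$. All $X_\tau$ equal $X_0$ outside the support of the diffeotopy and one compact subset of $\{z>-1\}$.*
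2. *Let $\ell(y,\dot y)\ge0$ be continuous, and suppose that its integral along forward orbits of $X_\Psi$ is a locally bounded function of the initial point. Let $\bar E$ be its integral along forward orbits of $X$. Then $\bar E\le a_0$ on $D_0$ and $\bar E\le a_1$ on $D_1$, where $a_0$ depends only on $\ell$ and Step 1, and $a_1$ does not depend on $k$.*
3. *Every forward orbit of $X$ starting in $N\cap\{w=0\}$ meets $\{z=0,\ |s|\ge L\}$.*
4. *For fixed $L$ there are numbers $l_k\to\infty$ such that every path from outside $N'$ to $\Gamma$ that avoids $D_0$ has a subpath in $N$ of length at least $l_k$.*

*Proof.* Along (8), $|w|$ is nondecreasing and bounded by $\max\{2,|w(0)|\}$. If $|w|\le1$ and $\psi<1$, then $Y=-\partial_z$. Therefore
$$\dot\xi=(1-\psi b^2)Y,\qquad \tfrac d{dt}(|w|-\zeta)\ge1\qquad\text{when }|w|\le1,\tag{9}$$
$$\dot\xi=(0,\psi-1),\qquad \tfrac d{dt}(|w|-z)=1\qquad\text{when }|w|\ge\tfrac18.\tag{10}$$
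So every orbit in the chart reaches $\{z<-1\}$ and then follows $X_\Psi$ forever. Orbits outside the chart always follow $X_\Psi$.

*Part 1.* Concatenate four families, reparametrized to be smooth at the junctions:

- the fields $(\Psi_\tau)_*X_0$;
- the field (8) with $h=0$, $Y=-\partial_z$, and $\tau\psi$ in place of $\psi$;
- the field (8) with $h=0$ and $(\Lambda_\tau)_*(-\partial_z)$ in place of $Y$;
- the field (8) with $\tau h$ in place of $h$.

The claim is clear for the first family. The argument just given applies to the other three.

*Part 2.* By (10), an orbit from $D_0$ reaches $z=-1$ within time $6$. Meanwhile it stays in $\{|\eta|\le2,\ |s|\le1,\ -1\le z\le3\}$. Wherever $\theta\nabla h\ne0$ on this orbit, we have $\psi=1$ and hence $\dot\xi=0$. Thus (7) gives $|\dot\eta|\le\frac32$, while $|\dot\xi|\le1$. These bounds, and the remaining cost along $X_\Psi$, depend only on $\ell$ and Step 1.

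By (6), (9) and the monotonicity of $|w|$, an orbit from $D_1$ never meets $\{|w|<1,\ \xi\in\Delta\}$. It is therefore the same orbit as for $h=0$. By compactness, these orbits reach $\{z<-1\}$ in a common time, which gives $a_1$.

*Part 3.* The set $\{w=0\}$ is invariant, and $\dot\xi=Y$ on it. The orbit must meet $z=0$. If it does so with $|s|<L$, then it lies on $\gamma$ and continues to $(-L,0)$.

*Part 4.* Since $h(p)=0$, the path ends in the open set $\{|w|<\frac18,\ |\xi-p|<r_0\}\subset N'$. It avoids $D_0$, so its last entry into this set is through $|\xi-p|=r_0$. Afterwards $|\eta-h(\xi)|\le\frac18$. Hence $\eta$ passes between values at least $\frac18$ and values at most $-\frac18$ no fewer than $kr_0/(3\pi)-2$ times. The gradient of $\eta$ is bounded on $N$, independently of $k$, and the claim follows. ∎

### 4.2. The gap property

A *crossing* is a path in $N^1$ from $\{\eta=-1\}$ to $\{\eta=1\}$. For a continuous function $E$ on $N^1$, define the mountain-pass level
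$$c(E)=\inf_{\text{crossings }\sigma}\ \max_\sigma E.$$
The next lemma is purely topological. In Section 5, the closed-loop flow supplies the contractions in (b) and (c).

**Lemma 3.** *Let $K\supseteq K_0$ be compact, with*
$$|\eta|<L\ \text{ and }\ |s|<L\quad\text{on }K\cap\{z\ge0\},\tag{11}$$
*and put $K_1=K\cup D_1$. Let $\vartheta\ge1$ and $c_0<c_1\le c_2$. Suppose that a continuous function $E$ on $K_1^\vartheta$ satisfies the following.*

*(a) $E\le c_0$ on $D_0^1$, and $E\le c_2$ on $D_1^\vartheta$.*

*(b) Every loop in $K_0^1\cap\{E\le c_1\}$ is contractible in $K^\vartheta\cap\{E\le c_1\}$.*

*(c) Every continuous map from $S^2$ into $(K_1\setminus N')^\vartheta\cap\{E\le c_2\}$ is null-homotopic in $\mathbb R^n\setminus\mathcal H$, where*
$$\mathcal H=\{(y,\chi):\ y\in\Gamma,\text{ and either }|\chi|>1\text{ or }E(y,\chi)>c_0\}.$$

*Then $c(E)\notin(c_0,c_1)$.*

*Proof.* Suppose that $c_0<c(E)<c_1$. We use the upper bound to construct a sphere as in (c), and the lower bound to show that it links $\mathcal H$.

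*The sphere.* Take a crossing $\sigma(t)=(\eta(t),\xi(t),\omega(t),\chi(t))$, $0\le t\le1$, on which $E<c_1$. The faces $\eta=\pm1$ of $N^1$ lie in $D_0^1$. After prolonging $\sigma$ within them, we may assume that $\xi(0)=\xi(1)=(1,1)$. On the box $\mathcal B=[0,1]\times\Pi$, define
$$\Theta(t,\xi)=(\eta(t),\xi,\omega(t),\chi(t)).$$
Let $\mathcal W=[0,1]\times\bar I\subset\partial\mathcal B$. Then $\Theta$ maps the closure of $\partial\mathcal B\setminus\mathcal W$ into $D_1^1$. It maps the three sides $t=0$, $t=1$ and $z=-1$ of $\mathcal W$ into $D_0^1$. These three sides and $\sigma$ form a loop, which is contractible in $K^\vartheta\cap\{E\le c_1\}$ by (b).

Define $\varrho:\mathbb R^n\to\mathbb R^n\setminus\{z>1\}$ by replacing $z$ with $1$ on $\{z\ge1\}$ and fixing all other points. By (5), this is a continuous retraction, so its image is contractible. By (11), every point of $K^\vartheta$ moved by $\varrho$ lands in $D_1^\vartheta$. Hence $\varrho$ maps $K^\vartheta\cap\{E\le c_1\}$ into
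$$M=\big(K_1^\vartheta\cap\{E\le c_2\}\big)\setminus\{z>1\}.$$

The image of our loop under $\varrho$ is therefore contractible in $M$. The three sides are fixed by $\varrho$. The path $\varrho\circ\sigma$ is homotopic in $M$, with fixed endpoints, to the fourth side $\Theta(t,(1,1))$: move $s$ linearly to $1$. Thus $\Theta|_{\partial\mathcal W}$ extends to a map $\mathcal W\to M$.

Let $\tilde\Theta$ be this extension on $\mathcal W$, and let $\tilde\Theta=\Theta$ on the rest of $\partial\mathcal B$. Both $M$ and $D_1^1$ avoid $N'\times\mathbb R^{n-m}$, so $\tilde\Theta|_{\partial\mathcal B}$ is a map as in (c).

Extend $\tilde\Theta$ by $\Theta$ to the upper half $\{z\ge1\}$ of $\mathcal B$. The boundary of the lower half is then mapped into the contractible set $\mathbb R^n\setminus\{z>1\}$. Extend $\tilde\Theta$ to the lower half with values in that set.

*The linking.* Let $C=\{|\eta|\le1,\ \xi=p\}$. The path components of $C^1\cap\{E<c(E)\}$ are relatively open in $C^1$, and none meets both faces $\eta=\pm1$. Hence the compact set $C^1\cap\{E\le c_0\}$ is the union of two disjoint compact sets, one containing each face. By Urysohn's lemma there is a continuous $\lambda:C^1\to[-1,1]$ such that
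$$\lambda=\pm1\text{ on }\eta=\pm1,\qquad|\lambda|=1\text{ wherever }E\le c_0.$$
Regard $\lambda$ as a function of $(\eta,\omega,\chi)$, and extend it to all $\chi$ by projecting $\chi$ onto the unit ball.

Collapse the boundary of $[-1,1]\times\Delta$ to a point $*$, obtaining $S^3$. Define a continuous map $\pi:\mathbb R^n\to S^3$ by
$$\pi=(\lambda,\xi)\ \text{ on }\{|\eta|\le1,\ \xi\in\Delta\},\qquad\pi=*\ \text{ elsewhere}.$$
Since $C\setminus D_0=\Gamma$, condition (a) gives $\pi^{-1}(0,p)\subseteq\mathcal H$.

We have $\pi\circ\tilde\Theta=\pi\circ\Theta$, because both equal $*$ on the lower half of $\mathcal B$. This map sends $\partial\mathcal B$ to $*$. For $\xi\in\Delta$ it has the form $(t,\xi)\mapsto(\lambda(t),\xi)$, with $\lambda(0)=-1$ and $\lambda(1)=1$. Deforming $\lambda(t)$ to $2t-1$ shows that it has degree $\pm1$.

By (c), $\tilde\Theta|_{\partial\mathcal B}$ has another extension $\hat\Theta$ that avoids $\mathcal H$. Then $\pi\circ\hat\Theta$ omits $(0,p)$ and has degree zero. But $\tilde\Theta$ and $\hat\Theta$ are homotopic relative to $\partial\mathcal B$, by linear interpolation in $\mathbb R^n$. This is a contradiction. ∎

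**Corollary 1.** *Let $E_\tau$, $0\le\tau\le1$, be a jointly continuous family satisfying the hypotheses of Lemma 3 with the same $c_0,c_1$. If $E_0>c_0$ on $(N\cap\{w=0\})^1$, then $c(E_1)\ge c_1$.*

*Proof.* Every crossing meets the compact set $(N\cap\{w=0\})^1$, so $c(E_0)>c_0$. Also, $|c(E)-c(E')|\le\max_{N^1}|E-E'|$. Thus $c(E_\tau)$ is continuous in $\tau$, and by Lemma 3 it never lies in $(c_0,c_1)$. ∎

## 5. Non-convergence of policy iteration: existence of traps

### 5.1. Fully actuated systems

**Theorem 1.** *Let Assumption 1 hold, let $n=m\ge3$, and let $g(x)$ be invertible for every $x$. For all $d>0$ and $\varepsilon>0$, there is a $d$-trap for $\{|x|\ge\varepsilon\}$. Its closed loop is $\dot x=-x$ near the origin and outside a compact set.*

*Proof.* On any compact set not containing the origin, there is $\alpha>0$ with $r(x,u)\ge\alpha|f(x)+g(x)u|$ for all $u$. So, on such a set, the cost of a trajectory segment is at least a fixed multiple of its length.

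*The wall.* We use a flask with a long neck around the origin. Put $a=\varepsilon/3$ and
$$\Xi(x)=\big(ax_1,\ a\sin(jx_1)+\tfrac a2x_2,\ \tfrac a2x_3,\dots,\tfrac a2x_n\big).$$
This diffeomorphism fixes $0$ and maps $\mathbb B(1)$ into $\{|x|<\varepsilon\}$. The wall is the image of $\{\frac34\le|x|\le1,\ x_1\le\frac23|x|\}$, with the two spherical pieces as faces. Call the image of the rest of this shell the *mouth*.

A path in $\Xi(\mathbb B(1))$ from the mouth to $0$ must traverse the image of $\frac14\le x_1\le\frac12$. There its second coordinate passes between $a/2$ and $-a/2$ at least $j/(4\pi)-2$ times, while its norm stays in $[a/4,\varepsilon]$. Fix $j$ so large that every such trajectory costs at least $d+\max_{\mathbb B(\varepsilon)}V^*$.

*The constants.* Use the radial case of Section 4 with this wall, and with
$$\ell(x,\dot x)=|g^{-1}(\dot x-f)-\mu^*|_R^2.$$
Lemma 2(2) applies because $g^{-1}(X_\Psi-f)$ is a regular policy. Set
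$$c_0=a_0+d,\qquad c_1=c_0+d,\qquad K=\{V^*\le c_1+\max_{K_0}V^*\}.$$
By (5), we can choose $L$ satisfying (11). Put $c_2=\max\{c_1,a_1+d\}$. Then choose $k$ so large that every trajectory segment in $N$ of length at least $l_k$ costs more than $c_2+\max_NV^*$.

Define $\bar\mu=g^{-1}(X-f)$, with $X(0)=0$. It is regular by Lemma 2(1), and $E^{\bar\mu}=\bar E$. Take $\mathcal K=K_1$.

*The hypotheses of Lemma 3.* Let $\nu$ be admissible with $V^\nu\le V^{\bar\mu}+d$ on $\mathcal K$, and let $E=E^\nu$. Condition (a) holds by the choice of $c_0$ and $c_2$.

By global asymptotic stability, the flow of $\nu$ contracts every compact set uniformly to the origin, and it does not increase $E$. A trajectory starting in $K_0\cap\{E\le c_1\}$ satisfies
$$V^*\le V^\nu\le c_1+\max_{K_0}V^*$$
at all times, so it stays in $K$. This proves (b).

For (c), contract the sphere by the same flow. Suppose that one of its trajectories reaches $\Gamma$ with $E>c_0$. Up to that time it has avoided $D_0$, by (a). By Lemma 2(4), it contains a segment in $N$ of length at least $l_k$. At the start of that segment, $V^\nu>c_2+\max_NV^*$, and hence $E>c_2$. This contradicts the initial bound $E\le c_2$.

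*Conclusion.* By Lemma 2(3) and (11), every trajectory of $\bar\mu$ from $N\cap\{w=0\}$ leaves $K$. The argument for (b) therefore shows that $\bar E>c_1$ on $N\cap\{w=0\}$. For a policy path satisfying (4), we get $E^{\nu_0}>c_0$ on that set. Corollary 1 gives $c(E^{\nu_1})\ge c_1\ge d$.

Follow $\nu_1$ from a point $x$ with $|x|\ge\varepsilon$. After its last visit to $\Xi(\partial\mathbb B(1))$, the trajectory stays in $\Xi(\mathbb B(1))$ and traverses the image of the shell. If it meets the mouth, then $E^{\nu_1}\ge d$ at that point, by the choice of $j$. Otherwise it passes through the wall from face to face. This is a crossing, so again $E^{\nu_1}\ge d$ at some point of the trajectory. In both cases (1) gives $E^{\nu_1}(x)\ge d$. ∎

### 5.2. Systems with at least three inputs

An underactuated system cannot follow an arbitrary vector field. Near a forced equilibrium, however, $m$ coordinates are directly actuated, and the others can be chosen to drift slowly inward. This is enough to carry a small copy of the construction.

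**Theorem 2.** *Let Assumption 1 hold, and let $\operatorname{rank}g(0)=m\ge3$. For every $\varepsilon>0$ there are $d>0$, a nonempty open set $O\subset\mathbb B(\varepsilon)$, and a $d$-trap $\bar\mu$ for $O$ such that*
$$\bar\mu=\mu^*\text{ outside }\mathbb B(\varepsilon),\qquad\sup|\bar\mu-\mu^*|\le\varepsilon,\qquad V^{\bar\mu}\le V^*+\varepsilon.$$

*Proof.* *Local coordinates.* Put $f^*=f+g\mu^*$, $A=Df^*(0)$, $B=g(0)$ and $P=\nabla^2V^*(0)$. As in Lemma 1, $P>0$ and $A^TP+PA<0$. Choose $Z\in\mathbb R^{n\times(n-m)}$ with $B^TPZ=0$ and $Z^TPZ$ equal to the identity.

For small $\beta\ge0$, the implicit function theorem gives a point $\bar x=\bar x(\beta)$, with $\bar x(0)=0$, such that
$$f^*(\bar x)=-\beta g(\bar x)e_m.$$
It is nonzero for $\beta>0$. For small $\chi$, decompose
$$f^*(\bar x+Z\chi)=g(\bar x+Z\chi)f_1(\chi)+Zf_2(\chi).$$
Then $f_1(0)=-\beta e_m$ and $f_2(0)=0$. At $\beta=0$ we have $Df_2(0)=Z^TPAZ$, whose symmetric part is negative definite. So there is $\alpha>0$ with $\chi^Tf_2(\chi)\le-\alpha|\chi|^2$ for all small $\beta$ and $\chi$.

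For a fixed small $\beta\in(0,1]$ and a small $\delta>0$, substitute
$$x=\bar x+\delta Z\chi+\delta^2g(\bar x+\delta Z\chi)\,y,\qquad u=\mu^*(x)+\beta v.\tag{12}$$
The variables $(\delta^2y,\delta\chi)$ form a chart at $\bar x$ that does not depend on $\delta$. Measure time in units of $\delta^2/\beta$ and excess cost in units of $d:=\beta\delta^2$. The excess cost becomes $\int|v|_R^2\,dt$. Uniformly on bounded sets of $(y,\chi)$, the dynamics become
$$\begin{aligned}\dot y&=-e_m+v+O(\delta)(1+|v|),\\ \dot\chi&=(\delta/\beta)f_2(\delta\chi)+O(\delta^3)(1+|v|).\end{aligned}\tag{13}$$

Fix a bounded set of initial states and numbers $c,T>0$. For sufficiently small $\delta$, every trajectory from that set with excess cost at most $c$ satisfies, for $0\le t\le T$,
$$\int_0^t|\dot y+e_m|\le\rho_c\sqrt t,\qquad\rho_c:=\sqrt{1+c/\lambda_{\min}(R)},\tag{14}$$
$$|\chi(t)|\le e^{-\alpha\delta^2t}|\chi(0)|+O(\delta^3).\tag{15}$$
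Indeed, (13) and the Cauchy–Schwarz and Gronwall inequalities give these bounds until the trajectory leaves a large fixed ball. The bounds themselves rule out such an exit. They are uniform over all inputs with excess cost at most $c$.

*The constants.* The following choices do not depend on $\beta$ or $\delta$. Use the parallel case of Section 4, with $\ell=|\dot y+e_m|_R^2$. Choose $T_*$ with $1+\rho_1\sqrt{T_*}-T_*<-3$. Take the wall
$$\{-3\le y_m\le-2,\ \ |(y_1,\dots,y_{m-1})|\le1+\rho_1\sqrt{T_*}\},\tag{16}$$
with faces in $y_m=-2$ and $y_m=-3$.

Choose a half-space $S=\{y_m\le-h_0\}$, with $h_0\ge2$, that misses the support of the diffeotopy $\Psi_\tau$. Then $S$ misses $\{z\ge-1\}$. Thus all $X_\tau$ equal $-e_m$ on $S$, whatever $L$ and $k$ are. Now make these choices in order.

1. Set $c_0=a_0+2$ and $c_1=c_0+1$.
2. Choose $T_0$ so that all paths from $K_0$ satisfying (14) with $c=c_1$ are in $S$ at time $T_0$. Let $K$ be a closed ball containing them on $[0,T_0]$.
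3. Choose $L$ satisfying (11), and set $c_2=\max\{c_1,a_1+2\}$.
4. Choose $T_1$ so that all paths from $K_1$ satisfying (14) with $c=c_2$ are in $S$ at time $T_1$.
5. Choose $k$ so that $l_k>T_1+\rho_{c_2}\sqrt{T_1}$.

The function $\bar E$ of Lemma 2 is continuous, since orbits from a compact set enter $S$ in a common time. An orbit of $X$ from $K_0\cap\{\bar E\le c_1\}$ satisfies (14) with $c=c_1$, so it stays in $K\cup S$. Lemma 2(3) and (11) therefore give
$$\bar E>c_1\quad\text{on }N\cap\{w=0\}.\tag{17}$$

*The policy.* Take a smooth function $\tau(\chi)\in[0,1]$, equal to $1$ for $|\chi|\le2$ and to $0$ for $|\chi|\ge3$. Define $\bar\mu$ through (12) by the compactly supported feedback
$$v=X_{\tau(\chi)}(y)+e_m.$$
Fix $\beta$ so small that $\beta\sup|v|\le\varepsilon$ and $|\bar x|<\varepsilon/2$. Only $\delta$ remains to be chosen.

As $\delta\to0$, the closed loop (13) converges locally uniformly to $\dot y=X_{\tau(\chi)}(y)$, $\dot\chi=0$. By Lemma 2(1) and compactness, all limiting orbits from $K_1^2\cup\operatorname{supp}v$ are in the interior of $S$ at a common time. The same holds for the actual orbits when $\delta$ is small.

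These orbits never return to $\operatorname{supp}v$. Under $\mu^*$, the coordinate $\delta^2y_m$ decreases throughout a neighborhood of $\bar x$ that is independent of $\delta$. The trajectory stays in that neighborhood for a fixed positive length of original time. Afterwards $V^*$ remains below $V^*(\bar x)$ by a fixed amount, whereas $\operatorname{supp}v$ shrinks to $\bar x$ as $\delta\to0$.

Thus every trajectory eventually follows $\mu^*$, and $\bar\mu=\mu^*$ near $0$. Hence $\bar\mu$ is regular. Its rescaled excess cost $\bar E_\delta$ is bounded independently of $\delta$, vanishes on $(K\cap S)^2$, and converges to $\bar E(y)$ uniformly on $K_1^2$. The three displayed assertions of the theorem follow for small $\delta$.

*The hypotheses of Lemma 3.* Let $\mathcal K$ be the image of $K_1^2$ under (12). Let $\nu$ be admissible with $V^\nu\le V^{\bar\mu}+d$ on $\mathcal K$, and let $E$ be its rescaled excess cost. All smallness conditions on $\delta$ below are independent of $\nu$. Since $E\le\bar E_\delta+1$ on $K_1^2$, we have
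$$E\le c_0\text{ on }D_0^2,\qquad E\le c_2\text{ on }D_1^2,\qquad E\le1\text{ on }(K\cap S)^2.\tag{18}$$

Move a loop in $K_0^1\cap\{E\le c_1\}$ by the flow of $\nu$ for time $T_0$. By (14) and (15), it stays in $K^\vartheta\cap\{E\le c_1\}$, where $\vartheta=1+O(\delta^3)<\frac32$ is independent of the loop and of $\nu$. It ends in the convex set $(K\cap S)^\vartheta$, where $E\le1$. This proves (b), and (18) gives (a).

For (c), move the sphere by the flow for time $T_1$. Then contract it in $S\times\mathbb R^{n-m}$, which misses $\mathcal H$. During the flow, $|\chi|\le2$ by (15). Suppose that a trajectory has $y(t)\in\Gamma$ at some time $t\le T_1$.

Its $y$-length up to time $t$ is less than $l_k$, by (14). By Lemma 2(4), it has met $D_0^2$. Hence $E\le c_0$ at time $t$.

Moreover, $\Gamma$ has positive distance from the complement of $N'$. So (14) gives $t\ge t_0$ for some $t_0>0$ independent of $\delta$. By (15),
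$$|\chi(t)|\le e^{-\alpha\delta^2t_0}\big(1+O(\delta^3)\big)+O(\delta^3)\le1$$
for small $\delta$. The trajectory therefore avoids $\mathcal H$, which proves (c).

*Conclusion.* By (17) and compactness, $\bar E_\delta>c_1$ on $(N\cap\{w=0\})^1$ for small $\delta$. Consider a policy path satisfying (4), with rescaled excess costs $E_\tau$. Then $E_0>c_0$ on that set, and Corollary 1 gives $c(E_1)\ge c_1>1$.

Let $O$ be the image of $\{|y|<1,\ |\chi|<\frac12\}$. It lies in $\mathbb B(\varepsilon)$ for small $\delta$. Suppose that $E_1\le1$ at a point of $O$. By (14) and (15), its trajectory passes through the wall (16) from face to face before time $T_*$, with $|\chi|\le1$. This is a crossing on which $E_1\le1$, a contradiction. Hence $V^{\nu_1}\ge V^*+d$ on $O$. ∎

### 5.3. Open sets of initial policies and polynomial policies

**Theorem 3.** *Let $\bar\mu$ be a $d$-trap for $O$ given by Theorem 1 or Theorem 2, under the hypotheses of that theorem, and let $\mathcal K$ be its compact set. Let $\mathcal U$ be the set of regular policies $\mu_0$ with $\max_{\mathcal K}|V^{\mu_0}-V^{\bar\mu}|<d$.*

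1. *Every improving sequence starting in $\mathcal U$, and in particular exact or damped PI, satisfies*
$$V^{\mu_i}(x)\ge V^*(x)+d\qquad\text{for all }i\ge0\text{ and all }x\in O.$$
2. *The set $\mathcal U$ is nonempty and open among regular policies, in the topology of $C^1$ convergence on compact sets.*
3. *If $f(x)=Ax$, $g(x)=B$ and $Q$ is quadratic, then $\mathcal U$ contains a polynomial policy.*

*Proof.* The first statement follows from Lemma 1 and Definition 3.

For the second, let $\mu$ be regular and let $\mathcal C$ be compact. Let $\mathcal C'$ be a compact neighborhood of the closure of the union of its trajectories from $\mathcal C$. Suppose that smooth policies $\nu$ with $\nu(0)=0$ tend to $\mu$ in $C^1(\mathcal C')$. A quadratic Lyapunov function for the closed-loop linearization of $\mu$ works on a fixed ball for all nearby $\nu$. It gives exponential stability and a uniform bound $V^\nu(x)\le\text{const}\cdot|x|^2$ near $0$.

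By continuous dependence on finite time intervals, the trajectories of all sufficiently close $\nu$ from $\mathcal C$ converge to $0$, and $V^\nu\to V^\mu$ uniformly on $\mathcal C$. Taking $\mathcal C=\mathcal K$ proves openness. Clearly $\bar\mu\in\mathcal U$.

For the third, write $V^*=x^TPx$. For both traps, $\dot V^*<0$ under $\bar\mu$ outside a compact set. Choose a positive multiple $U$ of $V^*$ such that $\mathcal K\subset\{U\le\frac14\}$ and $\dot V^*<0$ under $\bar\mu$ on $\{U\ge\frac14\}$. Approximate $\bar\mu$ in $C^1(\{U\le2\})$ by a polynomial $\tilde\mu$ with $\tilde\mu(0)=0$, and put
$$\mu_0(x)=\tilde\mu(x)-U(x)^jB^TPx.$$

The last term contributes $-2U^j|B^TPx|^2$ to $\dot V^*$. So $\dot V^*<0$ under $\mu_0$ on $\{\frac14\le U\le2\}$ if the approximation is close enough. On $\{U\ge2\}$, completing the square gives
$$\dot V^*\le-Q+\frac{|\tilde\mu-\mu^*|^2}{2U^j},$$
which is negative for all large $j$. Hence every trajectory enters $\{U\le\frac14\}$.

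On $\{U\le\frac12\}$, the added term tends to zero in $C^1$ as $j\to\infty$. Apply the preceding continuity argument with $\mu=\bar\mu$, $\mathcal C=\{U\le\frac14\}$ and $\mathcal C'=\{U\le\frac12\}$. For a close enough approximation and then a large enough $j$, the policy $\mu_0$ is regular and belongs to $\mathcal U$. ∎

**Remark 1.** The nested region update in [6] takes $\Omega_{i+1}\subseteq\Omega_i$ to be a sublevel set of $V^{\mu_i}$, which is invariant under $\mu_{i+1}$. By induction, its value functions are the restrictions to $\Omega_i$ of those of exact PI. For $\mu_0\in\mathcal U$, their limit can therefore be optimal on $\hat\Omega=\bigcap_i\Omega_i$ only if $\hat\Omega\cap O=\emptyset$. In the setting of Theorem 1 this requires $\hat\Omega\subset\mathbb B(\varepsilon)$, however large $\Omega_0$ is.

## 6. An illustrative example

Consider $\dot x=u$ in $\mathbb R^3$ with $r=|x|^2+|u|^2$. Here $V^*=|x|^2$ and $\mu^*=-x$. Theorems 1 and 3 provide a polynomial initial policy for which every iterate of exact PI is smooth and globally stabilizing, and yet
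$$V^{\mu_i}(x)\ge|x|^2+10^6\qquad\text{for all }i\text{ and all }|x|\ge10^{-3}.$$
The quadratic terms of the evaluation equations show that the gains $D\mu_i(0)$ follow Kleinman's iteration. They converge to the optimal gain [5], so the failure cannot be detected from the linearizations.

In this example, the family $X_\tau$ of Lemma 2 is a path of regular policies from $\mu^*$ to the trap $\bar\mu$. Stability alone therefore does not separate them. What prevents improvement is that every policy path between them must, at some state, exceed $V^{\bar\mu}$ by more than $10^6$.

The example is an existence statement. We have not estimated the degree of the polynomial.

## 7. Conclusions

Under Assumption 1, every problem with at least three inputs, independent at the origin, has an open set of regular initial policies from which PI does not reach the optimal cost. If the system is fully actuated, the remaining error can be arbitrarily large outside an arbitrarily small ball. For LQR, the initial policy can be polynomial.

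The obstruction applies to every improving sequence, since a shared cost certificate joins consecutive policies by a path of controlled cost. A globally convergent method for these problems must therefore restrict its initial policies or sometimes take a step outside Definition 2. The construction uses three directly actuated coordinates, and it does not decide whether such traps exist for every problem with one or two inputs.
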